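# A Fast Exact Algorithm for Maximum Weight Matroid Intersection with Smoothed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that maximum weight matroid intersection can be solved exactly with nearly linearly many independence queries once the weights carry some random noise. Let two arbitrary matroids share a ground set of $n$ elements. Let the weights be drawn independently from arbitrary distributions on $[0,1]$ with densities at most $\phi$. We give a deterministic algorithm that finds an optimal solution with probability one, using $O(\phi n\log^3 n)$ independence queries in expectation over the weights. For two graphic matroids, the same bound holds for the expected running time.

Previous exact algorithms use quadratically many independence queries when the ranks are linear in $n$, and nearly linear bounds were known only for approximation. By adding the noise itself, our algorithm also gives a $(1-\epsilon)$-approximation for worst-case weights with $O(n\log^3(n)/\epsilon)$ expected queries.

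## 1 Introduction

A *matroid* $\mathcal M=(\mathcal N,\mathcal I)$ is a finite ground set with a nonempty family of *independent* sets. The family is closed under subsets, and a smaller independent set can always be enlarged by an element of a larger one. Given matroids $\mathcal M_1=(\mathcal N,\mathcal I_1)$ and $\mathcal M_2=(\mathcal N,\mathcal I_2)$ and weights on $\mathcal N$, the *weighted matroid intersection problem* asks for the heaviest set in $\mathcal I_1\cap\mathcal I_2$. Let $n=|\mathcal N|$, and let $k$ be the largest size of a common independent set. The matroids are accessed by *independence queries*, which ask whether a set belongs to $\mathcal I_i$.

Edmonds [Edm70] solved the problem in polynomial time, and Frank's weight-splitting algorithm [Fra81] can be implemented with $O(nk^2)$ queries. For integer weights up to $W$, cutting planes give $\tilde O(n^2\log W)$ queries [LSW15]. Ene and Nguyen [EN26] recently obtained $\tilde O(nr\log W)$, where $r$ is the smaller of the two ranks. With the stronger rank oracle, Tu [Tu22] obtained $\tilde O(nr^{3/4}\log W)$. Even without weights, the best previous bound on independence queries is $\tilde O(nk^{3/4})$ [Bli21].

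Chekuri and Quanrud [CQ16], following Duan and Pettie's work on matchings [DP14], showed that approximation can be much faster than the exact algorithms of the time. They found a $(1-\epsilon)$-approximation with $\tilde O(nk/\epsilon^2)$ queries. This line of work has now reached $O(n\log^2(n)/\epsilon^2)$ independence queries [Ter26] and $O(n\log(n)/\epsilon)$ rank queries [HK26].

The algorithm of [CQ16] gains its speed by adjusting the weights slightly as it runs. We ask whether exactness is still expensive when the weights were slightly perturbed beforehand, as by measurement error. This is the setting of smoothed analysis [ST04], and we use the model of Beier and Vöcking [BV06]. An adversary chooses both matroids and, for each element, a probability density bounded by $\phi$. For example, it may confine each weight to an interval of length $1/\phi$. The following theorem is our main result.

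**Theorem 1.1.** *Suppose the weights are drawn independently from distributions on $[0,1]$ with densities at most a given $\phi\ge1$. There is a deterministic algorithm that, for any two matroids, returns a maximum weight common independent set with probability one and makes $O(\phi n\log^3 n)$ independence queries in expectation. If both matroids are graphic and are given as graphs, its expected running time is $O(\phi n\log^3 n)$.*

For constant $\phi$ this is optimal up to the logarithms: if $\mathcal M_1$ is free and $\mathcal M_2$ consists of loops and coloops, the answer carries $n$ bits. The graphic case includes bipartite matchings, branchings and rainbow forests. For two general graphic matroids, the classical worst-case time is $\tilde O(n^{3/2}\log W)$ [GX89].

The theorem does not improve the worst-case complexity of exact matroid intersection. Weights in $[1-1/(2n),1]$ already encode the cardinality problem, and there $\phi\ge2n$. It does have the following two consequences, for $0<\epsilon<1$.

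**Corollary 1.2.** *In the setting of Theorem 1.1, $O(\phi n\log^3(n)/\epsilon)$ expected queries suffice to find a maximum weight common independent set of every size $j\le(1-\epsilon)k$.*

**Corollary 1.3.** *For arbitrary weights, a randomized algorithm returns a $(1-\epsilon)$-approximation with probability one, using $O(n\log^3(n)/\epsilon)$ independence queries in expectation.*

### 1.1 Main techniques and related work

The usual route to a smoothed bound is the isolating lemma [MVV87, BV06], which separates the optimum from the runner-up by about $1/(\phi n)$. An approximation algorithm run to that precision is no faster than the exact algorithms. Brunsch et al. [BCM+15] bound the smoothed number of augmentations in the successive shortest path algorithm for flows. Here that number is at most $k$ anyway, and the cost lies in finding each path.

We charge a price per element and lower it from 1 to 0. The optimum then changes by the same augmenting paths as in Frank's algorithm. For each element we track its *width*, the range of values it takes over all optimal weight splittings. An element enters or leaves the optimum only when its width is zero, and widths change no faster than the price. The noise makes a width smaller than $h$ with probability $O(\phi h)$. So only $O(\phi nh)$ elements are expected to matter while the price falls by $h$. We recurse on halves of the price range, and each level of the recursion has expected total size $O(\phi n)$.

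Setting aside elements that cannot change recalls the contraction of heavy elements in [CQ16, Section 4.3] and Eppstein's offline algorithm for spanning trees [Epp94]. The shape of the recursion is that of trapezoidal stencil computations [FS05]. The monotonicity behind it is an instance of Topkis's theory [Top78].

The main difficulty is computing the widths, which are distances in the exchange graph. Independence queries efficiently find the neighbors of an element outside the current solution, but not those of an element inside it. For plain reachability, Blikstad et al. [BBMN21] overcome this with $\tilde O(n\sqrt k)$ queries by learning the arcs of low-degree vertices. We instead learn the nearly tight arcs. We then poll each outside element at intervals given by the slack of its remaining arcs, much as in bucketed shortest path algorithms [MS03].

A second use of the noise, Lemma 3.5, shows that there are few arcs to learn. It resembles the analysis of random shifts by Miller, Peng and Xu [MPX13], except that here the graph itself depends on the random weights.

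### 1.2 Paper organization

Section 2 reviews exchange graphs and weight splittings and states the noise model. Section 3 studies the optimal splittings as the price falls. Section 4 presents and analyzes the algorithm, and derives the results above.

## 2 Preliminaries

We write $r_i$ for the rank function of $\mathcal M_i$. We delete all loops of either matroid, using $2n$ queries, and assume $n\ge2$. A common independent set of maximum weight is *optimal*. Operations on real numbers have unit cost.

### 2.1 Exchange graphs

Fix $I\in\mathcal I_1\cap\mathcal I_2$ and weights $u:\mathcal N\to\mathbb R$. Elements of $I$ are *inside* and the others are *outside*. We merge the usual source and sink into a root $o$, with $u(o)=0$. Adding or removing $o$ leaves a set unchanged.

The *exchange graph* $G_I$ has vertex set $\mathcal N+o$. For distinct $x\in I+o$ and $y\in(\mathcal N\setminus I)+o$, it has

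- a *1-arc* $(x,y)$ of length $0$, if $I-x+y\in\mathcal I_1$; and
- a *2-arc* $(y,x)$ of length $u(x)-u(y)$, if $I-x+y\in\mathcal I_2$.

Since there are no loops, $G_I$ is strongly connected. The length of a cycle is the weight of its inside elements minus the weight of its outside elements. Cycles alternate between inside and outside elements except at $o$, so the two counts differ by at most one. A cycle with more outside than inside elements is *augmenting*. Every augmenting cycle passes through $o$.

An arc at $o$ is tested with at most one query. The other arcs are found by *lookups*. Given an outside element $v$, an index $i$, and a set $X\subseteq I$ with keys, a lookup returns the element $d\in X$ of least key with $I-d+v\in\mathcal I_i$, or reports that there is none.

**Lemma 2.1.** ([Ngu19, CLS+19]) *A lookup takes $O(\log n)$ independence queries.*

Indeed, a nonempty $X'\subseteq I$ contains such a $d$ if and only if $I-X'+v\in\mathcal I_i$, so binary search applies. By temporarily removing each answer from $X$, we can list the neighbors of $v$ in key order with one lookup each.

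### 2.2 Weight splittings

For $z:\mathcal N\to\mathbb R$, the greedy algorithm gives
$$\hat r_i(z):=\max_{S\in\mathcal I_i}z(S)=\int_0^\infty r_i(\{e:z(e)\ge\theta\})\,d\theta .$$

**Lemma 2.2.** ([Edm70, Fra81]) *The maximum of $u(I)$ over $\mathcal I_1\cap\mathcal I_2$ equals the minimum of $\hat r_1(p)+\hat r_2(u-p)$ over $p:\mathcal N\to\mathbb R$.*

We call a minimizer $p$ an *optimal splitting*. Extend $p$ by $p(o)=0$. The *reduced length* of an arc $(x,y)$ of length $\ell$ is $\ell+p(x)-p(y)$. We call $p$ a *potential* if all reduced lengths are nonnegative. The next two lemmas are standard.

**Lemma 2.3.** *$I$ is optimal if and only if $G_I$ has no negative cycle. In that case the potentials of $G_I$ are exactly the optimal splittings.*

*Proof.* An independent set has maximum weight in a matroid if and only if no single insertion, deletion or swap improves it. So the inequalities for the 1-arcs say that $p(I)=\hat r_1(p)$, and those for the 2-arcs say that $(u-p)(I)=\hat r_2(u-p)$. By Lemma 2.2, both hold if and only if $I$ and $p$ are both optimal. A potential exists if and only if there is no negative cycle. ∎

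Hence there are a largest and a smallest optimal splitting,
$$p^+(e)=\operatorname{dist}(o,e),\qquad p^-(e)=-\operatorname{dist}(e,o),$$
with distances taken in $G_I$ for any optimal $I$. The *width* of $e$ is $\lambda(e)=p^+(e)-p^-(e)$. It is the length of a shortest closed walk through $o$ and $e$. Interchanging the two matroids replaces $p^\pm$ by $u-p^\mp$ and leaves the widths unchanged.

**Lemma 2.4.** *Let $I$ be optimal, and let $Z$ be the set of elements on a cycle of length $L$ in $G_I$. For each $e\in Z$ there is $I'\in\mathcal I_1\cap\mathcal I_2$ with $e\in I\triangle I'\subseteq Z$ and $u(I')\ge u(I)-L$.*

*Proof.* In both matroids, contract $I\setminus Z$ and restrict to $Z$. The exchange graph of $I\cap Z$ is the subgraph of $G_I$ induced by $Z+o$. Take $\eta>L$. Raise $u(e)$ by $\eta$ if $e$ is outside, and lower it by $\eta$ otherwise.

The cycle becomes negative. By Lemma 2.3, which does not need the absence of loops, some $I'$ with $I\triangle I'\subseteq Z$ now beats $I$. Since $I$ was optimal before, $e\in I\triangle I'$ and $u(I')>u(I)-\eta$. Let $\eta$ decrease to $L$. ∎

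### 2.3 Smoothed weights

We allow the noise to vary between elements. The weights $w(e)$ are independent, and $w(e)$ has a density at most $\phi_e$ supported on $[0,W_e]\subseteq[0,1]$. Note that $\phi_eW_e\ge1$. Let $\Phi$ be a known upper bound on the $\phi_e$, and let
$$K=\sum_{e\in\mathcal N}\phi_eW_e .$$

With probability one, the weights and the number $1$ are linearly independent over $\mathbb Q$. We assume this throughout.

We may write $w(e)=F_e^{-1}(x_e)$, where $F_e$ is the distribution function and the *quantiles* $x_e$ are independent and uniform on $(0,1)$. Raising $x_e$ by $\eta$ raises $w(e)$ by at least $\eta/\phi_e$.

## 3 Weight splittings under a falling price

At *time* $\tau\in[0,1]$ each element costs $1-\tau$, so the weights are $w_\tau(e)=w(e)+\tau-1$. Let $p^\pm_\tau$ and $\lambda_\tau$ refer to these weights.

By linear independence, a rational time $\tau$ has a unique optimal set $I_\tau$. Likewise, any time has at most two optimal sets, since a third would make one $0/1$ vector a proper convex combination of two others. A time with two optimal sets is a *breakpoint*. We want $I_1$, and we start from
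$$I_0=\emptyset,\qquad p_0^+=0,\qquad p_0^-=w-1. \tag{3.1}$$

**Lemma 3.1.** *Suppose the optimal set changes from $I$ to $I'$ at a breakpoint $\tau$. Then $G_I$ has an augmenting cycle of length zero at time $\tau$, and every cycle of length zero has element set $I\triangle I'$. In particular, $|I'|=|I|+1$ and $\lambda_\tau=0$ on $I\triangle I'$.*

*Proof.* By Lemma 2.3, some cycle has length zero at time $\tau$ and negative length just after. Only augmenting cycles get shorter with time. Since $I'$ is the only other optimal set, Lemma 2.4 identifies the element set of any cycle of length zero. ∎

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

**Lemma 3.2.** *Let $\sigma\le\tau$ and $h=\tau-\sigma$. If $p$ and $p'$ are optimal splittings at times $\sigma$ and $\tau$, then so are $p\wedge p'$ and $p\vee p'$, respectively. Moreover,*
$$0\le p^+_\tau-p^+_\sigma\le h,\qquad 0\le p^-_\tau-p^-_\sigma\le h,\qquad |\lambda_\tau-\lambda_\sigma|\le h .$$

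*Proof.* Submodularity of $r_1$, applied to level sets, gives
$$\hat r_1(p\wedge p')+\hat r_1(p\vee p')\le\hat r_1(p)+\hat r_1(p').$$
Put $y=w_\sigma-p$ and $y'=w_\sigma-p'$, and note that $\hat r_2(z+h)=\int_{-h}^\infty r_2(\{z\ge\theta\})\,d\theta$. Using submodularity for $\theta>0$ and monotonicity for $\theta\le0$, we get
$$\hat r_2(y\vee y')+\hat r_2\big((y\wedge y')+h\big)\le\hat r_2(y)+\hat r_2(y'+h).$$
Add the two inequalities. The objective of $p\wedge p'$ at time $\sigma$, plus that of $p\vee p'$ at time $\tau$, is at most the sum of the two minima. So both are optimal.

It follows that $p^+$ and $p^-$ are nondecreasing in time. Interchanging the matroids shows that $w_\tau-p^\pm_\tau$ is nondecreasing too, which gives the upper bounds. ∎

The next lemma is the isolating lemma, stated for widths.

**Lemma 3.3.** *For rational $\tau$ and $R\ge0$, we have $\Pr[\lambda_\tau(e)\le R]\le2\phi_eR$. The probability is zero if $1-\tau>W_e+R$.*

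*Proof.* If $\lambda_\tau(e)\le R$, then $e$ lies on a cycle of length at most $R$. By Lemma 2.4, the best sets with and without $e$ differ in weight by at most $R$. Once the other weights are fixed, this confines $w(e)$ to an interval of length $2R$. The second claim holds because $\lambda_\tau(e)\ge\lambda_0(e)-\tau=1-w(e)-\tau$. ∎

### 3.1 Nearly tight arcs

Fix rational times $\sigma<\tau$ and let $h=\tau-\sigma$. The algorithm will need $p^-_\tau$ when it knows $p_\sigma^+$. The latter need not be a potential at time $\tau$, so we repair it. Define
$$\pi=p^+_\sigma\vee p^-_\tau,\qquad D=\pi-p^-_\tau .$$
An element $e$ with $D(e)=0$ is a *seed*. In this subsection, inside and outside refer to $I_\tau$, and reduced lengths refer to $w_\tau$ and $\pi$.

**Lemma 3.4.**

*(a) $\pi$ is a potential of $G_{I_\tau}$, and $D(e)$ is the reduced distance from $e$ to $o$.*

*(b) $\lambda_\sigma-h\le D\le\lambda_\tau$.*

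*(c) Every seed $e$ has $\lambda_\tau(e)\le h$, and every element of $I_\sigma\triangle I_\tau$ is a seed.*

*(d) An outside element $v$ with $w_\tau(v)<0$ is not an interior vertex of any shortest path to $o$.*

*Proof.* Parts (a) and (b) follow from Lemma 3.2 and the definitions.

For (c), a seed has $p^-_\tau\ge p^+_\sigma\ge p^+_\tau-h$. An element that changes membership at a breakpoint $\rho\in(\sigma,\tau)$ has $p^+_\sigma\le p^+_\rho=p^-_\rho\le p^-_\tau$, by Lemma 3.1.

For (d), such a path would enter $v$ from an inside element $d$ by an arc of length zero. The arc $(d,o)$ also has length zero, so $p^-_\tau(v)=p^-_\tau(d)\ge0$. But $p^-_\tau(v)\le p^-_0(v)+\tau=w_\tau(v)$. ∎

Call $v$ *loose* if it is outside and is not a seed. By (c), a loose element lies in neither $I_\sigma$ nor $I_\tau$. Lowering its weight therefore changes neither set. It also leaves $p^+_\sigma(v)$ fixed and lowers $p^-_\tau(v)$, so $v$ stays loose.

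Thus, up to a null set, $v$ is loose exactly when $x_v<\theta_v$, for a threshold $\theta_v\in[0,1]$ that depends only on the other weights. Define $\operatorname{room}(v)=\theta_v-x_v$. Then for every $\eta>0$,
$$\Pr[0<\operatorname{room}(v)\le\eta]\le\eta. \tag{3.2}$$

**Lemma 3.5.** *Fix $R',\delta>0$ and let $A=\{e:\lambda_\sigma(e)\le R'\}$. Count the arcs $(v,d)$ of $G_{I_\tau}$ such that $d\in A$ is inside, $\operatorname{room}(v)>2\phi_v\delta$, and the reduced length is less than $\delta$. The expected count is at most $\mathbb E|A|$.*

*Proof.* Let $\xi=\pi-w$. An arc $(y,d)$ from an outside element to an inside element has reduced length $\xi(y)-\xi(d)\ge0$. Among the outside in-neighbors of $d$, call $y$ a *contender* if $\xi(y)$ exceeds the least such value by less than $\delta$.

A contender *dominates* $d$ if it lies on every shortest path from $o$ to every contender, in the graph $G_{I_\sigma}$ at time $\sigma$. At most one contender dominates $d$. For suppose $v\ne y$ both did. A shortest path to $y$ would contain $v$, and its prefix would be a shortest path to $v$ that avoids $y$.

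Suppose $(v,d)$ is counted. Then $v$ is a contender. Raise $x_v$ by $2\phi_v\delta$, so that $w(v)$ rises by some $\Delta\ge2\delta$, and mark the new values with primes. The element $v$ is still loose, so $I_\sigma$ and $I_\tau$ are unchanged. In both exchange graphs, the only change is that the arcs leaving $v$ get shorter by $\Delta$. This has three consequences.

1. The width $\lambda_\sigma(d)$ does not increase, so $d$ remains in $A$.
2. The value $\pi(v)=p^+_\sigma(v)$ is unchanged, so $\xi'(v)=\xi(v)-\Delta$.
3. For $y\ne v$, the value $p^-_\tau(y)$ does not drop. The value $p^+_\sigma(y)$ drops by at most $\Delta$, and it drops only if every new shortest path from $o$ to $y$ passes through $v$. The same is therefore true of $\xi(y)$.

By 2 and 3, $v$ is still a contender. If $y\ne v$ is a contender for the new weights, then
$$\xi'(y)<\xi'(v)+\delta=\xi(v)-\Delta+\delta<\xi(y)+2\delta-\Delta\le\xi(y).$$
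By 3, every new shortest path to $y$ passes through $v$. So $v$ now dominates $d$.

Translating $x_v$ is injective and preserves measure. Hence
$$\Pr[(v,d)\text{ is counted}]\le\Pr[d\in A\cap I_\tau\text{ and }v\text{ dominates }d].$$
For fixed $d$, the events on the right are disjoint. Summing over $v$ and then over $d$ proves the lemma. ∎

## 4 A divide-and-conquer algorithm

The *table* $T(\tau,R)$ lists the elements with $\lambda_\tau\le R$, together with their values $p^+_\tau$ and $p^-_\tau$. Tables of smaller radius are obtained from it by filtering.

The algorithm keeps one global set $I$, initially empty. It calls `advance`$(0,1,T(0,2))$, shown in Figure 1, and returns $I$. The initial table is given by (3.1). The depth of the recursion is $J=\lceil\log_2(n^8\Phi^2)\rceil$.

```
advance(α, β, T)
  // on entry: I = I_α and T = T(α, 2(β − α))
  // on exit:  I = I_β; if β < 1, returns T(β, β − α)
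  if T is empty, return the empty table
  if β − α = 2^(−J), return finish(α, β, T)
  γ ← (α + β)/2,  h ← γ − α
  T1 ← advance(α, γ, T filtered to radius 2h)      // T(γ, h)
  T2 ← extend(α, γ, 3h, T, T1)                     // T(γ, 3h)
  T3 ← advance(γ, β, T2 filtered to radius 2h)     // T(β, h)
  if β < 1, return extend(γ, β, 2h, T2, T3)        // T(β, 2h)
```
*Figure 1: The algorithm `advance`.*

A *step* is a lookup, an independence query, an insertion into or deletion from a keyed set, a priority queue operation, or an elementary operation.

**Theorem 4.1.** *For weights as in Section 2.3, the algorithm returns $I_1$ with probability one. It takes $O(K\log n\log(n\Phi))$ steps in expectation, and hence makes $O(K\log^2 n\log(n\Phi))$ independence queries in expectation.*

**The subroutine `extend`.** The input consists of times $\sigma<\tau$ with $h=\tau-\sigma$, a radius $R\in\{2h,3h\}$, and the tables $T(\sigma,R+h)$ and $T(\tau,h)$. The current set is $I=I_\tau$. The output is $T(\tau,R)$.

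Let $A$ be the set of elements in the first table. By Lemma 3.4, $A$ contains every element with $D\le R$, and the seeds appear in both tables. So we can identify the seeds and evaluate $\pi$ on $A$. A loose element $v\in A$ is *idle* if $w_\tau(v)<0$, and *busy* otherwise.

We compute all values $D\le R$ by Dijkstra's algorithm, run backward from $o$ on the non-idle elements of $A$. Events are executed in the order of a *clock*, up to clock $R$. Initially the seeds have tentative value zero and all arcs into $o$ are relaxed. An element is *settled* when the clock reaches its tentative value. The remaining arcs are handled as follows.

*1-arcs.* Number the elements of $A$ from zero in increasing order of $\pi$, with outside elements first in case of ties. For a 1-arc $(d,v)$ we have $\pi(d)\ge\pi(v)$, so $d$ comes after $v$.

For each bit position $j$, let $X_j$ hold the inside elements whose number has bit $j$ set, keyed by number. If the number of an outside element $v$ has bit $j$ unset, let $Q_j(v)$ be the block of elements whose numbers agree with it above bit $j$ and have bit $j$ set. These blocks partition the elements after $v$.

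When $v$ is settled, schedule a *scan* of each nonempty block $Q=Q_j(v)$ at clock
$$D(v)-\pi(v)+\min_{e\in Q}\pi(e).$$
The scan looks up the first in-neighbor $d$ of $v$ in $X_j$. As long as $d\in Q$, it relaxes $(d,v)$, deletes $d$ from $X_j$, and repeats. No in-neighbor of $v$ in $X_j$ precedes $Q$, so the scan finds all those in $Q\cap X_j$.

*2-arcs.* Before the search, for each busy $v$, list its arcs to inside elements of $A$ in order of reduced length $\delta_1\le\delta_2\le\cdots$. This uses the keys $w-\pi$. Stop at the first $m$ with $m\delta_m\ge R$, or when no arcs remain. Let $m(v)$ be the number of arcs listed. A listed arc is relaxed when its head is settled.

If the listing stopped because $m\delta_m\ge R$, also *poll* $v$ at clocks $\delta_m,2\delta_m,\ldots$ up to $R$. A poll is one lookup among the settled inside elements, keyed by $D+w-\pi$. It relaxes the best arc from $v$ to a settled element.

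After the search, each idle element gets the better of its arc to $o$, if any, and the result of one poll. We now have $p^-_\tau=\pi-D$ wherever $D\le R$. The same procedure with the matroids interchanged computes values of $p^+_\tau$. We return the elements that received both values and have width at most $R$.

**The subroutine `finish`.** Let $H=\beta-\alpha=2^{-J}$, and let $A$ be the set of elements in $T(\alpha,2H)$. Call an arc of $G_I$ *near* if both ends lie in $A+o$ and its length at time $\alpha$, reduced by $p^+_\alpha$, is at most $3H$. Near arcs can be listed in key order, with $O(1)$ steps per arc and per element of $A$.

List the near arcs, and find a shortest augmenting cycle among them for the weights $w_\beta$. If its length is negative, replace $I$ by its symmetric difference with the elements of the cycle, and repeat. Otherwise compute distances from and to $o$ along near arcs at time $\beta$. Return the elements whose round trip has length at most $H$.

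Cycles avoiding $o$ have lengths that do not depend on time, so they are nonnegative. Thus these are ordinary shortest path computations once $o$ is split into a source and a sink. If the near arcs between elements form disjoint paths and cycles, two passes along each suffice. Otherwise we use Bellman–Ford.

### 4.1 Correctness

**Lemma 4.2.** *`extend` returns $T(\tau,R)$.*

*Proof.* Tentative values are always upper bounds on $D$. We claim that every non-idle $x$ with $D(x)\le R$ is settled at clock $D(x)$.

If not, consider the first moment at which the clock is about to pass $D(x)$, or the search is about to end, with such an $x$ unsettled. Until then all settled values are correct and the clock has never moved backward.

Follow a shortest path from $x$ to $o$. By Lemma 3.4(b) and (d), its elements lie in $A$ and are not idle. Replace $x$ by the last unsettled element on the path, and let $y$ be the next vertex. We show that $x$ already has tentative value $D(x)$, which is a contradiction. This is clear if $x$ is a seed or $y=o$. Two cases remain.

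Suppose $(x,y)$ is a 1-arc. Then $x$ lies in some block $Q=Q_j(y)$. The scan of $Q$ by $y$ has clock at most $D(y)-\pi(y)+\pi(x)=D(x)$, so it has been executed. Either it relaxed $(x,y)$, or an earlier scan of $Q$ by some $y'$ deleted $x$. In the latter case $D(y')-\pi(y')\le D(y)-\pi(y)$, so the earlier scan gave $x$ a value at least as good.

Suppose $(x,y)$ is a 2-arc. Then $x$ is busy. If the arc was listed, it was relaxed when $y$ was settled. Otherwise its reduced length is at least $\delta_m$, so $x$ was polled at some clock in $(D(y),D(x)]$. By then $y$ was settled, and the poll gave $x$ the value $D(x)$.

This proves the claim. An idle element with $D\le R$ is followed on its shortest path by $o$ or by a settled element, so it also gets the correct value. Since $D\le\lambda_\tau$, we obtain $p^-_\tau$ on every element of width at most $R$. By symmetry we obtain $p^+_\tau$ on these elements too. ∎

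**Lemma 4.3.** *In `finish`, suppose $I$ is optimal at a time $\tau\in[\alpha,\beta]$, and measure lengths at time $\tau$.*

*(a) Every closed walk through $o$ of length at most $H$ uses only near arcs.*

*(b) Every near arc has reduced length at most $5H$ with respect to $p^+_\tau$, and lies on a cycle of length at most $8H$.*

*Proof.* By Lemma 3.2, the quantity that defines near arcs differs by at most $2H$ from the reduced length with respect to $w_\tau$ and $p^+_\tau$.

In (a), each arc of the walk has reduced length at most $H$. Each of its elements has $\lambda_\tau\le H$, and hence $\lambda_\alpha\le2H$.

In (b), join a near arc $(x,y)$ to shortest paths from and to $o$. The resulting closed walk has length equal to the reduced length of the arc plus $\lambda_\tau(y)$, taking $\lambda_\tau(o)=0$. This is at most $5H+3H$. The walk decomposes into cycles of nonnegative length, one of which contains the arc. ∎

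**Lemma 4.4.** *`finish` sets $I=I_\beta$ and returns $T(\beta,H)$.*

*Proof.* We show that $I$ passes through the successive optimal sets. If $I\ne I_\beta$, let $\tau<\beta$ be the breakpoint at which $I$ stops being optimal. By Lemmas 3.1 and 4.3(a), the near arcs contain an augmenting cycle of length zero at time $\tau$, and no cycle is negative then.

All augmenting cycles shrink at the same rate. So the cycle chosen has length zero at time $\tau$ and negative length at time $\beta$. By Lemma 3.1, it produces the next optimal set.

Once $I=I_\beta$, there is no negative cycle and the loop stops. Distances along near arcs are upper bounds on the true distances. By Lemma 4.3(a), they are exact for elements of width at most $H$. ∎

If `advance` receives an empty table, Lemma 3.2 shows that all widths exceed $\beta-\alpha$ throughout $[\alpha,\beta]$. By Lemma 3.1 the interval has no breakpoint, so returning the empty table is correct. The comments in Figure 1 now follow by induction from Lemmas 4.2 and 4.4. In particular, the algorithm returns $I_1$.

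### 4.2 Efficiency

Every subroutine call belongs to a fixed dyadic interval. We bound the cost of each potential call, whether or not it is executed. Below, $A$ is the set determined by the widths at the start of the interval.

**Lemma 4.5.** *The expected number of steps of `extend` on $[\sigma,\tau]$ is*
$$O(\log n)\Big(\mathbb E|A|+R\sum_{v:\,W_v\ge1-\tau}\phi_v\Big).$$

*Proof.* By symmetry it suffices to treat one of the two searches. Each outside element has $O(\log n)$ scans, and each inside element is deleted from each $X_j$ at most once. A busy element $v$ is polled at most $m(v)$ times. So the search takes $O(|A|\log n+\sum_v m(v))$ steps.

Let $\deg_\delta(v)$ be the number of arcs from $v$ to inside elements of $A$ with reduced length less than $\delta$. For every $\delta>0$,
$$m(v)\le1+\deg_\delta(v)+R/\delta .$$
Indeed, if $m(v)-1>\deg_\delta(v)$, then $\delta_{m(v)-1}\ge\delta$. The listing did not stop at that arc, so $(m(v)-1)\delta<R$.

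For a busy $v$, take the least $j\in\{0,\ldots,\lceil\log_2n\rceil\}$ with $\operatorname{room}(v)>2\phi_v2^{-j}R$, and use $\delta=2^{-j}R$. We bound the terms separately.

- By Lemma 3.5, the degree terms have expected sum at most $\mathbb E|A|$ for each $j$.
- The additive ones, and the terms $R/\delta$ with $j=0$, sum to at most $2|A|$.
- A given $j\ge1$ is chosen for $v$ with probability at most $4\phi_v2^{-j}R$, by (3.2). So the term $R/\delta=2^j$ contributes at most $4\phi_vR$ in expectation.
- The probability that $v$ is busy and no $j$ qualifies is at most $2\phi_vR/n$, by (3.2). In that case we use $m(v)\le n$.

Finally, $v$ can be busy only if $W_v\ge1-\tau$. ∎

For `finish` we use a two-element form of the isolating lemma, as in [RT09].

**Lemma 4.6.** *The expected number of steps of `finish` is $O(\mathbb E|A|+n^8\Phi^2H^2)$.*

*Proof.* Let $\Delta=13nH$. Call a time *crowded* if three distinct common independent sets are within $\Delta$ of optimal.

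We first bound the probability that a fixed time is crowded. Any three distinct sets have distinct traces on some pair $\{e,f\}$. Fix the pair, the three traces, and all other weights. The best weight of a set with trace $P$ is a constant plus $w(P)$. Among three traces, two differ exactly in $e$ and two differ exactly in $f$. So $w(e)$ and $w(f)$ must each lie in a fixed interval of length $2\Delta$. By a union bound, the probability is at most
$$4\binom n2(2\Phi\Delta)^2=O(n^4\Phi^2H^2).$$
The subroutine always takes $O(n^4)$ steps, since it has at most $n+1$ rounds of Bellman–Ford. This accounts for the second term.

Now suppose neither $\alpha$ nor $\beta$ is crowded. A set that is optimal somewhere in $[\alpha,\beta]$ is within $nH$ of optimal at time $\alpha$. So there is at most one breakpoint, and near arcs are listed only for $I_\alpha$ and $I_\beta$.

Take $\tau\in\{\alpha,\beta\}$ and $I=I_\tau$, and suppose there is a near arc. At most one set $I'\ne I$ is within $\Delta$ of optimal. By Lemma 2.4, every cycle of length at most $13H$ has element set exactly $Z=I\triangle I'$. By Lemma 4.3(b), there is such a cycle $C$ of length at most $8H$, and every near arc between two elements has both ends in $Z$.

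Let $(x,y)$ be such an arc. Together with the part of $C$ from $y$ to $x$, it forms a cycle of length at most $5H+8H$. This cycle contains all of $Z$, so $y$ is the first element after $x$ on $C$. Hence the near arcs between elements form disjoint paths or a cycle, and `finish` takes $O(|A|)$ steps. ∎

*Proof of Theorem 4.1.* Correctness was shown in Section 4.1. For the cost, fix $h=2^{-i}$ with $1\le i\le J$, and consider the calls to `extend` or `finish` on intervals of length $h$. There is at most one call of each kind per interval, and its input table has radius at most $4h$.

By Lemma 3.3, an element $e$ can appear in these tables for at most $W_e/h+4$ intervals. It appears in each with probability at most $\min(1,8\phi_eh)$. So for each kind of call, the sum of $\mathbb E|A|$ is at most
$$\sum_e(8\phi_eW_e+4)\le12K .$$

Figure 1 never calls `extend` with $\tau=1$, so $1-\tau$ is a positive multiple of $h$. An element $v$ therefore satisfies $W_v\ge1-\tau$ for at most $W_v/h$ intervals. Since $R\le3h$, Lemma 4.5 bounds the calls to `extend` by $O(K\log n)$ expected steps for each $i$.

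By Lemma 4.6 and the choice of $J$, the calls to `finish` take $O(K+n^8\Phi^22^{-J})=O(K)$ expected steps in total. The remaining work of `advance` is proportional to the sizes of the tables. Summing over the $J=O(\log(n\Phi))$ levels and applying Lemma 2.1 completes the proof. ∎

### 4.3 Graphic matroids and worst-case weights

*Proof of Theorem 1.1.* If $\phi>n^3$, run Frank's algorithm. It takes $O(n^3)$ queries, and $O(n^4)$ time for graphic matroids. Otherwise apply Theorem 4.1 with $K\le\phi n$ and $\Phi=\phi$. This gives $O(\phi n\log^2n)$ expected steps and the stated number of queries.

In a graphic matroid, $I$ is a forest. If the ends of an outside edge lie in the same tree, a lookup asks for the least key on the tree path between them. Otherwise it asks for the least key overall. Dynamic trees [ST83] and a heap support lookups, key changes and tests for arcs at $o$ in $O(\log n)$ amortized time. Edges not in the keyed set have key $\infty$.

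Only $O(\log n)$ keyed sets exist at once, and each is emptied after use. We keep that many copies of each forest and update them all when $I$ changes, by cutting edges and then linking. This multiplies the cost of `finish` by $O(\log n)$, which is within the bound on steps. So the expected time is $O(\phi n\log^3n)$. ∎

*Proof of Corollary 1.2.* Apply Theorem 1.1 to the weights $(w+1/\epsilon)/(1+1/\epsilon)$, whose densities are at most $\phi(1+1/\epsilon)$. By Lemmas 3.1 and 4.4, the set $I$ grows by one element at a time and always has maximum weight for its size. Frank's algorithm has the same property. The final set satisfies $w(I)+|I|/\epsilon\ge k/\epsilon$ and $w(I)\le k$, so $|I|\ge(1-\epsilon)k$. ∎

*Proof of Corollary 1.3.* If $\epsilon<n^{-3}$, run Frank's algorithm. Otherwise let $c$ be the given weights. Delete loops and elements of nonpositive weight, and scale so that the largest weight is $1$. The optimum is then at least $1$. Put $\eta=\epsilon/2$ and delete the elements with $c(e)<\eta/n$, which loses at most an $\eta$ fraction of the optimum.

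Draw each $w(e)$ independently and uniformly from $[(1-\eta)c(e),c(e)]$. Then $W_e=c(e)$ and $\phi_e=1/(\eta c(e))$, so $K\le n/\eta$, and we may take $\Phi=n/\eta^2$. Theorem 4.1 finds a $w$-optimal set $I$ with $O(n\log^3(n)/\epsilon)$ expected queries. For every common independent set $I^*$ of the remaining elements,
$$c(I)\ge w(I)\ge w(I^*)\ge(1-\eta)\,c(I^*).$$
The approximation ratio is at least $(1-\eta)^2\ge1-\epsilon$. ∎
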